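# A Cube-Root Law for Distributed Online LQR Control with Coupled Costs and Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative tasks such as formation keeping have costs that couple neighboring agents. Chang and Shahrampour analyzed the distributed online linear quadratic regulator (LQR) for identical unknown linear systems and left coupled costs open. We determine the minimax regret of the coupled problem up to logarithmic factors. There are $m$ agents and $T$ rounds, an adversary places a time-varying convex quadratic cost on every neighborhood, and information travels one hop per round. The benchmark is the best strongly stable neighbor-feedback policy, with set points, designed centrally in hindsight. On every connected graph of polynomial growth, we obtain regret $\tilde O(T^{1/3}+\sqrt{T/m})$ per agent. The bound needs no strong convexity and involves neither the diameter nor the spectral gap. We prove a matching lower bound on paths for all $m$ and $T$. The term $\sqrt{T/m}$ is the price of learning the dynamics. The term $T^{1/3}$ is the price of the finite speed of information, and it remains even with known dynamics and messages of unlimited size.

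## I. Introduction

Online learning gives control theory a way to measure performance when the objective is not known ahead of time. In online LQR [2], quadratic costs arrive one at a time, and a controller is judged by its *regret* against the best fixed policy. Chang and Shahrampour [1] posed this problem for a network of identical agents with unknown dynamics and proved an individual regret bound of $O(T^{2/3}\log T)$. In their model, each cost is evaluated on the trajectory of a single agent, and the network serves to make the agents agree on one controller. They list *coupled* time-varying costs as a direction for future work.

In the classical distributed LQR problem [3], the coupling in the cost is the reason for the agents to cooperate. It creates two difficulties for learning. (I) Coupled costs need not be strongly convex. A long formation can be bent slowly at almost no cost, so the best position of one agent depends on costs observed far away. Gradient methods are local, but they only guarantee regret $\sqrt T$ per agent. Second-order methods can give logarithmic regret, but they need information from the whole network. (II) The dynamics must be explored, and an agent that explores on its own raises the costs of its neighbors.

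We show that the minimax regret per agent is
$$\tilde\Theta\big(T^{1/3}+\sqrt{T/m}\big).$$
Thus, with neighbor communication alone, the agents of a large network do polynomially better than the $\sqrt T$ rate that is optimal for an isolated system. The benefit has a limit: on a path it stops growing at $m\approx T^{1/3}$. The lower bound behind this limit uses a change in the desired spacings that spreads exactly as fast as the news of it. All proofs are in the Appendix (Section V).

### A. Related Literature

**(1) Distributed Online Control:** The model of [1] has been extended to adversarial disturbances. The regret is then $\tilde O(\sqrt T)$ for known dynamics [11], [12] and $\tilde O(T^{2/3})$ for unknown dynamics [11]. The costs in these works are uncoupled, and the bounds grow as the spectral gap shrinks.

**(2) Learning with Coupled Costs:** Ye et al. [4] obtain $\tilde O(\sqrt T)$ regret for decentralized LQR with unknown dynamics and a fixed, known cost. Kjellqvist and Gattami [5] obtain logarithmic regret for static team problems that are stochastic and strongly convex. Ghai et al. [6] treat adversarial joint costs with known dynamics. They bound the joint regret by the sum of the agents' regrets on linearized losses, which leads to $\sqrt T$ rates.

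**(3) Online Control of Unknown Systems:** For one system, regret of order $\sqrt T$ is unavoidable [7], [8]. Cassel et al. [9] attain this rate for adversarial convex costs. Applied to a whole network, their method is centralized and gives $\mathrm{poly}(m)\sqrt T$. For fixed costs, pooling the data of $m$ identical systems is known to gain a factor $\sqrt m$ [10].

**(4) Online Optimization over Networks:** When all agents seek one common decision, nearly tight rates are known for convex losses [13] and exp-concave losses [14]. They depend polynomially on the inverse spectral gap. When each agent owns a coordinate of the decision, Lee et al. [15] obtain $O(\sqrt T)$ regret. Lin et al. [16] prove competitive ratios for locally coupled costs, assuming strong convexity and predictions. We know of no earlier $T^{1/3}$ upper or lower bound for locally coupled quadratic losses, even without dynamics.

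We borrow several tools:

- disturbance-response parameterizations [17], [18];
- log-determinant potentials and quadratic surrogate losses [19];
- accelerated communication within blocks of rounds [13];
- one learner for each vertex of an $\ell_1$ confidence set [9], [20];
- epochs that end when a determinant doubles [21];
- one random sign per block in lower bounds with delay [23].

## II. Preliminaries and Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | The set $\{1,\dots,m\}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm; Frobenius norm |
| $\mathrm{dist}(i,j)$ | Graph distance |
| $\mathcal N_i$ | Agent $i$ together with its neighbors |
| $\theta_{\mathcal N_i}$ | The vertical stack of $\theta_j$, $j\in\mathcal N_i$ |
| $O(\cdot)$ | Hides constants depending only on $d,k,\kappa,\gamma,\vartheta,\Delta$ (defined below) |
| $\tilde O(\cdot)$ | Also hides powers of $\log(3mT)$ |

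### B. Distributed Online LQR Control with Coupled Costs

Agent $i\in[m]$ has state $x_{i,t}\in\mathbb R^d$ and input $u_{i,t}\in\mathbb R^k$, with
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},\qquad x_{i,1}=0 .$$
The noises $w_{i,t}$ are independent standard Gaussian vectors. A known nonsingular covariance reduces to this case by a change of coordinates. The matrix $C:=[A\;B]$ is unknown, and $\|C\|\le\vartheta$ for some $\vartheta\ge1$. We write $n=d+k$ and $z_{i,t}=(x_{i,t},u_{i,t})\in\mathbb R^n$. Dropping the agent index means stacking over all agents.

Round $t$ has four steps:

1. Agent $i$ observes $x_{i,t}$.
2. Neighbors exchange messages once, simultaneously. The message size is not restricted.
3. Agent $i$ applies $u_{i,t}$.
4. Agent $i$ learns the coefficients of its cost

$$c_{i,t}(z_t)=\|Z_{i,t}z_{\mathcal N_i,t}-y_{i,t}\|^2,\qquad \|Z_{i,t}\|\le1,\quad\|y_{i,t}\|\le 1. \tag{1}$$

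The coefficients are arbitrary and are fixed before the interaction starts. The agents know $m$, $T$ and the constants of the problem.

**Network Structure:** The graph is undirected and connected. Every ball of radius $r$ contains at most $(1+r)^\Delta$ agents. Paths, rings and grids of fixed dimension are examples.

**Benchmark:** The class $\Pi$ consists of the policies $u_t=\bar u+K(x_t-\bar x)$ with the following properties.

- The block $K_{ij}$ vanishes unless $j\in\mathcal N_i$.
- $K$ is $(\kappa,\gamma)$-strongly stable for $(I\otimes A,I\otimes B)$, as defined in Section II-C.
- The set points satisfy $\bar x_i=A\bar x_i+B\bar u_i$ and $\|\bar x_i\|,\|\bar u_i\|\le\kappa$.

Gains and set points may differ from agent to agent.

**Regret Definition:** Let $J_T=\mathrm E\sum_{t\le T}\sum_i c_{i,t}(z_t)$. The regret per agent of an algorithm $\mathcal A$ is
$$\mathrm{Regret}_T(\mathcal A)=\frac1m\Big(J_T(\mathcal A)-\inf_{\pi\in\Pi}J_T(\pi)\Big).$$
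This measures the cost that the network actually pays. The individual regret of [1] is a different quantity, which evaluates one trajectory under the uncoupled costs of all agents.

**Example 1.** In a mobile sensor network, the cost of agent $i$ may be a sum of terms $(x_i-x_j-\delta_{ij,t})^\top Q_{ij,t}(x_i-x_j-\delta_{ij,t})$ over its neighbors $j$, plus an energy term $u_i^\top R_{i,t}u_i$. The desired offsets $\delta_{ij,t}$ and the positive semi-definite weights change with the mission. After scaling, this cost has the form (1).

### C. Strong Stability

**Definition 1** ([2]). Let $\kappa\ge1$ and $0<\gamma\le1$. A gain $K$ is $(\kappa,\gamma)$-strongly stable for $(A,B)$ if $\|K\|\le\kappa$ and $A+BK=P\Gamma P^{-1}$, where $\|\Gamma\|\le1-\gamma$ and $\|P\|\|P^{-1}\|\le\kappa$.

As in [1], the agents know one such gain $K_0$ for $(A,B)$. Take $u_{i,t}-K_0x_{i,t}$ as the new input. After rescaling the costs by a constant and enlarging $\kappa$ and $\vartheta$, the costs and the benchmark policies keep their form. We therefore assume $K_0=0$. Conjugating by $P$ then gives
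$$\|(A')^h\|\le\kappa(1-\gamma/2)^h\qquad\text{whenever }\|A'-A\|\le\gamma/(2\kappa). \tag{2}$$

### D. Convex Relaxation by Plans

Fix a memory length $H$ and let $\xi_t=(1,w_{t-1},\dots,w_{t-H})$. A *plan* of agent $i$ is a matrix
$$\theta_i=[\theta_i^{[0]}\;\theta_i^{[1]}\cdots\theta_i^{[H]}]\in\mathbb R^{n\times(1+mdH)}$$
in which the columns multiplying $w_{j,t-h}$ vanish whenever $\mathrm{dist}(i,j)>h$. It describes the intended trajectory $\theta_i\xi_t$. We call its first $d$ rows $X_i$ and its last $k$ rows $M_i$. Since $\mathrm E\,\xi_t\xi_t^\top=I$, fixed plans satisfy
$$\mathrm E\,c_{i,t}(\theta\xi_t)=\|Z_{i,t}\theta_{\mathcal N_i}-[y_{i,t}\;0]\|_F^2. \tag{3}$$

Let $I_i$ be the matrix with $I_iw_t=w_{i,t}$. For a model $C'$, the vector $X_i\xi_{t+1}-C'\theta_i\xi_t-w_{i,t}$ is a linear function of $(1,w_t,\dots,w_{t-H})$. Its coefficient matrix is
$$R_i(\theta_i;C')=\big[X_i^{[0]}-C'\theta_i^{[0]},\;X_i^{[1]}-I_i,\;(X_i^{[h+1]}-C'\theta_i^{[h]})_{1\le h<H},\;-C'\theta_i^{[H]}\big].$$
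This residual is affine in $\theta_i$, and
$$\|R_i(\theta_i;C')-R_i(\theta_i;C)\|_F=\|(C'-C)\theta_i\|_F. \tag{4}$$
The feasible set of agent $i$ is the compact convex set
$$\mathcal S_i(C')=\{\text{plans }\theta_i:\ \|\theta_i\|_F\le\rho,\ \|R_i(\theta_i;C')\|_F\le1/T\}.$$
If this set is empty, we replace it by $\{0\}$.

### E. Challenges of Coupled Costs

The feasible set of the network is a product over agents, but the loss (3) does not separate. Its minimizer can depend on costs at the other end of the graph, and the diameter may exceed $T$. Randomization must also be coordinated. If neighbors independently pick between two good formations, the result can be a bad formation.

## III. Algorithm and Theoretical Results

### A. Algorithm

The Appendix fixes the parameters $\rho,\lambda,\eta=\Theta(1)$ and $H,U,\beta=\tilde O(1)$. After these are chosen, let $\Lambda=\tilde O(1)$ be sufficiently large, and set
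$$\tau=\big\lceil\Lambda\big(T^{1/3}+\sqrt{T/m}\big)\big\rceil,\qquad N=\lceil T/\tau\rceil,\qquad \epsilon=(m\tau)^{-1/2},\qquad q=2dn .$$
Let $L$ be $\tau$ times the least power of two that is at least $1/\epsilon$.

Time is divided into *blocks* of $\tau$ rounds, and the last block is padded with zero costs. Summing (3) over agents and averaging over block $b$ gives a loss
$$f_b(\theta)=\sum_i\|Z_{i,b}\theta_{\mathcal N_i}-Y_{i,b}\|_F^2,\qquad\|Z_{i,b}\|,\ \|Y_{i,b}\|_F=O(1). \tag{5}$$
Here $Z_{i,b}$ and $Y_{i,b}$ stack the coefficients of the block, divided by $\sqrt\tau$.

**The subroutine LOCAL.** Agent $i$ has a nonempty compact convex set $\mathcal X_i$ of matrices. These matrices have $O(1)$ rows, a number of columns common to all agents, and Frobenius norm $O(1)$. At the end of block $b$, agent $i$ learns the $i$-th term of a loss of the form (5). Blocks are counted from the start of the subroutine. Define
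$$\Phi_b(\theta)=\sum_i\|\theta_{\mathcal N_i}\|_F^2+\sum_{b'\le b}f_{b'}(\theta).$$
In blocks 1 and 2, agent $i$ outputs the point of least norm in $\mathcal X_i$. During block $b+1$, the agents run accelerated projected gradient descent on $\Phi_b$ over $\prod_i\mathcal X_i$. The result is their output in block $b+2$.

**Epochs and models.** For a set of observed transitions, put
$$V=I+\sum z_{j,t}z_{j,t}^\top,\qquad\hat C=\Big(\sum x_{j,t+1}z_{j,t}^\top\Big)V^{-1}.$$

- The *early epochs* are the intervals $(2^a\tau,2^{a+1}\tau]$, $a\ge1$, that cover $(2\tau,2L]$. In epoch $a$, agent $i$ computes $\hat C$ from the first-block transitions of all agents within distance $2^{a-1}\tau$. Its models $C_{i,1},\dots,C_{i,q}$ all equal this estimate.

- The remaining rounds form *periods* $(sL,(s+1)L]$, $s\ge2$. Let $V^{(s)}$ and $\hat C^{(s)}$ use the transitions of all agents in rounds $t\le(s-1)L$. A *late epoch* starts in period $s$ if $s=2$, or if $\det V^{(s)}$ exceeds twice the determinant of the matrix $V$ in use. The agents then adopt $(V,\hat C)=(V^{(s)},\hat C^{(s)})$. Their common models $C_{i,\ell}=C_\ell$ are the $q$ matrices $\hat C\pm\beta E V^{-1/2}$, where $E$ ranges over the $d\times n$ matrix units.

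The agents relay their transitions, and these arrive in time. For early epochs this holds because $(2^a-1)\tau\ge2^{a-1}\tau$. Periods occur only when $L<T$. In that case $L^2\ge m\tau^3\ge mT>mL$, so $L>m$ exceeds the diameter.

**Candidates and weights.** In each epoch, the $\ell$-th copy of LOCAL runs on the losses (5) with $\mathcal X_i=\mathcal S_i(C_{i,\ell})$. It outputs the *candidates* $\theta^\ell_{i}$. Agent $i$ also holds a probability vector $p_i\in\mathbb R^q$. Omitting the block index, define the mixture and the *probes*
$$\bar\theta_i=\sum_\ell p_{i\ell}\theta_i^\ell,\qquad\tilde\theta_i^\ell=\bar\theta_i+\tfrac14p_{i\ell}(\theta_i^\ell-\bar\theta_i). \tag{6}$$

To update the weights, fix $i$ and $b$, and put
$$a_\ell=Z_{i,b}\theta^\ell_{\mathcal N_i}-Y_{i,b},\qquad a(p)=Z_{i,b}\bar\theta_{\mathcal N_i}-Y_{i,b},\qquad\bar a(p)=\sum_\ell p_{i\ell}a_\ell,$$
$$v(p)=\sum_\ell p_{i\ell}\|a_\ell\|_F^2-\|\bar a(p)\|_F^2,\qquad D(p)=\sum_{j\in\mathcal N_i}\|p_j-p_i\|^2,$$
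$$\Psi_{i,b}(p)=\|a(p)\|_F^2+\tfrac14v(p)+\lambda D(p).$$
Thus $v$ is the variance of the candidates as seen by the cost, and $D$ measures the disagreement between neighbors. The weights $p_b$ of block $b$ are the output of one more copy of LOCAL. It runs on probability simplices with the local losses
$$h_{i,b}(p)=\big(1+\eta\langle\nabla\Psi_{i,b}(p_b),\,p-p_b\rangle\big)^2. \tag{7}$$
These have the form (5). Agent $i$ can compute them because neighbors share their candidates and weights during block $b$.

**Algorithm 1: Distributed Online LQR Control with Coupled Costs**

1. Apply independent standard Gaussian inputs in the first block and zero inputs in the second.
2. At the start of each epoch, compute the models and restart all $q+1$ copies of LOCAL.
3. For each period, agent 1 draws an independent uniform index $\ell\in[q]$ and sends it through the network $L$ rounds in advance. In early epochs all probes coincide, and we take $\ell=1$.
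4. In round $t>2\tau$, let $\theta_{i,t}$ be the current probe $\tilde\theta_i^\ell$, with row blocks $X_{i,t}$ and $M_{i,t}$. Apply the projection of $M_{i,t}\hat\xi_t$ onto the ball of radius $U$.

In step 4, $\hat\xi_t$ is $\xi_t$ with each $w_{j,t'}$ replaced by $\hat w_{j,t'}=x_{j,t'+1}-\hat C_{j,t'}z_{j,t'}$. The matrix $\hat C_{j,t'}$ is the estimate that agent $j$ uses in round $t'$, taken to be zero in the first two blocks. Agent $i$ needs $\hat w_{j,t-h}$ only if $\mathrm{dist}(i,j)\le h$, so these vectors can be relayed in time.

### B. Theoretical Results: Regret Bounds

**Theorem 1.** *Under the assumptions of Section II, for all $m$ and $T$ and every cost sequence (1), Algorithm 1 satisfies*
$$\mathrm{Regret}_T(\mathcal A)=\tilde O\big(T^{1/3}+\sqrt{T/m}\big).$$

A *geodesic* is a shortest path between its endpoints.

**Theorem 2.** *Let $d=k=1$ and $T\ge2$. Consider any algorithm, possibly with shared randomness.*

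*(i) Let $r\ge1$ be an integer with $r^3\le T-1$. Suppose that the graph contains $\nu$ vertex-disjoint geodesics with $2r+1$ vertices each. Then, for the known system $(A,B)=(0,1)$, some cost sequence forces*
$$\mathrm{Regret}_T\ge\frac{\nu r^2}{16m}.$$

*(ii) On every graph, some system with $A=0$ and $|B|\le1$ and some cost sequence force $\mathrm{Regret}_T=\Omega(\sqrt{T/m})$.*

Adding unused coordinates extends Theorem 2 to all $d$ and $k$.

**Corollary 3.** *On the path with $m$ agents, the minimax regret per agent is $\tilde\Theta(T^{1/3}+\sqrt{T/m})$ for all $m\ge1$ and $T\ge2$. On a grid of fixed dimension with a side of at least $2T^{1/3}+1$ agents, it is $\tilde\Theta(T^{1/3})$.*

**Remark 1.** The sparsity of the benchmark gains cannot be dropped. Take $A=B=0$ on the path $1,2,3$, and give agent 2 the cost $\frac14[(u_1-u_2)^2+(u_2-x_3)^2]$. The gain $u_1=u_2=x_3$ pays nothing. Under any algorithm, $u_{1,t}$ is independent of $x_{3,t}=w_{3,t-1}$, so the expected cost is at least $1/8$ in every round $t\ge2$.

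**Remark 2.** Beyond bounding the degrees, polynomial growth is used only to bound the number of noise vectors in a plan and the number of plans that use a noise vector. If $\Pi$ is restricted to block-diagonal gains, each plan can be restricted to its own agent's noise. Theorem 1 then holds on every connected graph of bounded degree.

**Remark 3.** The exponent $1/3$ also governs the problem without dynamics, where each agent picks a point of a bounded convex set in every round and the losses have the form (5). Lemma 4 with $\tau=\Theta(T^{1/3}\log^{2/3}T)$ gives regret $O(T^{1/3}\log^{5/3}T)$ per agent on every graph of bounded degree, uniformly in $m$. The proof of Theorem 2(i), with the noise removed, gives $\Omega(T^{1/3})$ on long paths.

### C. Key Technical Challenges in the Proof

The exponent comes from balancing delay against conditioning. After $N=T/\tau$ blocks, $\Phi_N$ has condition number $O(N)$, so an accelerated method minimizes it with about $\sqrt N$ exchanges. These fit into one block when $\tau^3\gtrsim T$. It remains to show that the regret on the block losses is logarithmic per agent. A single log-determinant potential for the network loses a factor $m$, so we use one potential for each neighborhood.

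For the unknown dynamics, the true system lies in the convex hull of the models. Hence some model is optimistic up to a second-order error. Simply mixing the candidates could cancel the directions that need exploring. The probes (6) expose every weighted candidate to the true system. The terms $v$ and $D$ in $\Psi$ pay for this probing, even though neighbors hold different weights.

In the lower bound, the desired spacing changes by a random sign on an interval that grows by one hop per round. The part of the cost that is linear in the sign telescopes to the two ends of the interval. The agents at the ends have not yet heard the sign, so the network gains nothing from it. The benchmark profits from the sum of the signs.

## IV. Conclusion

We determined the minimax regret of distributed online LQR with coupled adversarial costs and unknown dynamics, up to logarithmic factors in $m$ and $T$. We did not optimize the message size or the dependence on $d,k,\kappa,\gamma$. Two questions remain open: the exact rate on graphs of diameter much smaller than $T^{1/3}$, and competing with neighbor feedback on graphs of exponential growth.

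## V. Appendix

The proofs are arranged as follows.

1. Sections A and B analyze LOCAL and the weights. These arguments are deterministic.
2. Section C bounds the estimation errors.
3. Section D compares the cost of the plans with the benchmark.
4. Section E shows that the true trajectory follows the plans and proves Theorem 1.
5. Section F proves Theorem 2 and Corollary 3.

Until the last line of Section E, the factors hidden by $O$ and $\tilde O$ do not depend on $\Lambda$. The parameters satisfy
$$H\le\tau,\quad\epsilon\le\Lambda^{-1/2},\quad T\le(\tau/\Lambda)^3,\quad T\epsilon^2\le\tau,\quad L\epsilon\le2\tau,\quad T/L\le\tau. \tag{8}$$
The last inequality follows from $T/L\le T\epsilon/\tau=\sqrt{T\epsilon^2}\sqrt T/\tau$.

### A. Online Least Squares with Local Communication

**Lemma 4.** *Run LOCAL for at most $N$ blocks on losses of the form (5), which may depend on its outputs. Suppose that $\tau$ exceeds a sufficiently large constant times $\sqrt N\log(2N)$. Then its outputs $\theta_b$ satisfy, for every $\theta\in\prod_i\mathcal X_i$,*
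$$\sum_b\big(f_b(\theta_b)-f_b(\theta)\big)=O(m\log(2N)),$$
$$\sum_b\sum_i\|\theta_{i,b+1}-\theta_{i,b}\|_F=O\big(m\sqrt{N\log(2N)}\big).$$

By (8), the condition on $\tau$ holds in Algorithm 1.

*Proof.* Consider a smooth, strongly convex function with condition number $\chi$ on a closed convex set. After $s$ iterations of accelerated projected gradient descent, the optimality gap is at most $2(1-\chi^{-1/2})^s$ times the initial gap [22, Thm. 10.42].

Since degrees are bounded, $\Phi_b$ is $2$-strongly convex and $O(N)$-smooth. Its values on the feasible set are $O(mN)$. One iteration takes two exchanges: neighbors send their iterates, and then return the partial gradients of their own terms. Each agent projects separately. Therefore one block suffices to obtain
$$\Phi_b(\theta_{b+2})\le\Phi_b(\phi_b)+m/N,$$
where $\phi_b$ is the exact constrained minimizer. Also $\theta_1=\theta_2=\phi_0$.

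Define
$$G_{i,b}=I+\sum_{b'\le b}Z_{i,b'}^\top Z_{i,b'},\qquad|\delta|_b^2=\sum_i\|G_{i,b}^{1/2}\delta_{\mathcal N_i}\|_F^2,\qquad\omega_b=\sum_i\|Z_{i,b}G_{i,b}^{-1/2}\|_F^2,$$
and set $\omega_0=0$. Each $G_{i,b}$ has dimension $O(1)$. For $G\succeq G'\succ0$ we have $\mathrm{Tr}(G^{-1}(G-G'))\le\log\det G-\log\det G'$. Hence
$$\sum_b\omega_b=O(m\log(2N)). \tag{9}$$
For feasible $\theta$ and $\theta'$, every local residual in (5) has norm $O(1)$. By Cauchy–Schwarz,
$$|f_b(\theta)-f_b(\theta')|\le O(1)\sum_i\|Z_{i,b}(\theta-\theta')_{\mathcal N_i}\|_F\le O(\sqrt{\omega_b})\,|\theta-\theta'|_b. \tag{10}$$

The quadratic part of $\Phi_b$ is $|\cdot|_b^2$, so $\Phi_b(\theta)-\Phi_b(\phi_b)\ge|\theta-\phi_b|_b^2$ for feasible $\theta$. Since $\phi_{b-1}$ minimizes $\Phi_{b-1}$,
$$|\phi_{b-1}-\phi_b|_b^2\le\Phi_b(\phi_{b-1})-\Phi_b(\phi_b)\le f_b(\phi_{b-1})-f_b(\phi_b).$$
With (10), this gives $|\phi_{b-1}-\phi_b|_b=O(\sqrt{\omega_b})$. We also have $|\theta_{b+2}-\phi_b|_b^2\le m/N$. Moreover, $|\cdot|_b\le O(1)|\cdot|_{b-1}$ because $G_{i,b-1}\succeq I$. It follows that
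$$|\theta_b-\phi_b|_b=O\big(\sqrt{\omega_b}+\sqrt{\omega_{b-1}}+\sqrt{m/N}\big). \tag{11}$$
By (9)–(11), $\sum_b(f_b(\theta_b)-f_b(\phi_b))=O(m\log(2N))$.

The inequalities $f_b(\phi_b)\le\Phi_b(\phi_b)-\Phi_{b-1}(\phi_{b-1})$ telescope to $\sum_bf_b(\phi_b)\le\sum_bf_b(\theta)+O(m)$. This proves the first claim.

For the second claim, note that $\sum_i\|\delta_i\|_F\le\sqrt m\,|\delta|_b$. Passing from $\theta_b$ to $\theta_{b+1}$ through $\phi_b$ and $\phi_{b+1}$ bounds the total movement by $O(\sqrt m)\sum_b(\sqrt{\omega_b}+\sqrt{m/N})$. Now apply Cauchy–Schwarz and (9). ∎

### B. Combining the Candidates

**Lemma 5.** *There are constants $\lambda,\eta>0$ such that, in every epoch,*
$$\sum_b\frac1q\sum_\ell f_b(\tilde\theta_b^\ell)\le\min_\ell\sum_bf_b(\theta_b^\ell)+O(m\log(2N)).$$

*Proof.* Fix $i$ and $b$, and evaluate $a,\bar a,v,D$ at $p=p_b$. All of them are $O(1)$, and $v=\sum_\ell p_{i\ell}\|a_\ell-\bar a\|_F^2$.

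*Cost of probing.* Put $\delta_j^\ell=p_{j\ell}(\theta_j^\ell-\bar\theta_j)$. Both $\bar\theta_j$ and $\delta_j^\ell$ are $O(1)$-Lipschitz in $p_j$. Replacing every $p_j$, $j\in\mathcal N_i$, by $p_i$ turns $a$ into $\bar a$, and turns $Z_{i,b}\delta^\ell_{\mathcal N_i}$ into $p_{i\ell}(a_\ell-\bar a)$. So we can choose a constant $\lambda\ge1$ such that
$$\|a-\bar a\|_F^2\le\lambda D,\qquad\|Z_{i,b}\delta^\ell_{\mathcal N_i}-p_{i\ell}(a_\ell-\bar a)\|_F^2\le\lambda D.$$
Since $\sum_\ell\delta_j^\ell=0$, the cross terms cancel in the average over probes:
$$\begin{aligned}\frac1q\sum_\ell\|Z_{i,b}\tilde\theta^\ell_{\mathcal N_i}-Y_{i,b}\|_F^2&=\|a\|_F^2+\frac1{16q}\sum_\ell\|Z_{i,b}\delta^\ell_{\mathcal N_i}\|_F^2\\&\le\|a\|_F^2+\frac v8+\lambda D.\end{aligned} \tag{12}$$

*Comparison with one candidate.* Fix $\ell$, and let $e$ be the weights with which every agent puts mass one on $\ell$. Then $\Psi_{i,b}(e)=\|a_\ell\|_F^2$. Since $\Psi_{i,b}$ is quadratic,
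$$g:=\langle\nabla\Psi_{i,b}(p),p-e\rangle=\Psi_{i,b}(p)-\|a_\ell\|_F^2+Q,$$
where the second-order term is
$$Q=\|a-a_\ell\|_F^2-\tfrac14\|\bar a-a_\ell\|_F^2+\lambda D\ \ge\ \tfrac12\|a-a_\ell\|_F^2+\tfrac12\lambda D.$$
The inequality uses $\|\bar a-a_\ell\|_F^2\le2\|a-a_\ell\|_F^2+2\lambda D$.

It follows that $|g|=O(\|a-a_\ell\|_F+v+Q)$. All these quantities are bounded, so $g^2\le\alpha(Q+v)$ for a constant $\alpha\ge1$. Set $\eta=1/(4\alpha)$. By (7),
$$\frac{h_{i,b}(p)-h_{i,b}(e)}{2\eta}=g-\frac\eta2g^2\ \ge\ \|a\|_F^2+\frac v8+\lambda D-\|a_\ell\|_F^2.$$
Sum over $i$ and $b$. By Lemma 4, the sum of the left side is at most $O(m\log(2N))$. Inequality (12) completes the proof. ∎

### C. Accuracy of the System Estimates

Let $V_t$ be the matrix in use in a late round $t$.

**Lemma 6.** *For suitable $U,\beta=\tilde O(1)$, there is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which the following hold.*

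*(a) $\|z_{i,t}\|=\tilde O(1)$ for all $i,t$. Also, $\|\theta_i\xi_t\|\le(U/\rho)\|\theta_i\|_F$ for every plan $\theta_i$ and every $t>2\tau$.*

*(b) In early rounds, $\|\hat C_{i,t}-C\|\le\epsilon_t$ for deterministic numbers $\epsilon_t=\tilde O(\epsilon+(\tau t)^{-1/2})$. Their sum over the early rounds is $\tilde O(\tau)$.*

*(c) In late epochs, $V\succeq I/(32\epsilon^2)$, $\|(\hat C-C)V^{1/2}\|_F\le\beta$ and $\|(C_\ell-C)V^{1/2}\|_F\le2\beta$. Moreover, $C$ lies in the convex hull of $C_1,\dots,C_q$.*

*(d) There are $\tilde O(1)$ epochs, and $\sum_i\sum_{t\text{ late}}\|V_t^{-1/2}z_{i,t}\|=\tilde O(m\tau)$.*

For large $\Lambda$, parts (b) and (c) place every model within $\gamma/(2\kappa)$ of $C$.

*Proof.* We intersect three events, each of which fails with probability at most $T^{-2}/3$.

First, all noises and all first-block inputs have norm at most some $W=O(\log(3mT))$. A plan involves at most $H(1+H)^\Delta$ noise vectors. So the second part of (a) holds with
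$$U=\rho\big(1+H(1+H)^\Delta W^2\big)^{1/2}.$$
Later inputs have norm at most $U$, and (2) gives the first part of (a).

Second, every agent satisfies $\sum_{t\le\tau}z_{i,t}z_{i,t}^\top\succeq\tau I/32$. To see this, note that for $2\le t\le\tau$ the vector $z_{i,t}$ is Gaussian with covariance $I$, given $z_{i,1},\dots,z_{i,t-1}$. For a unit vector $\psi$, the event $|\psi^\top z_{i,t}|\ge1/2$ thus has conditional probability at least $1/2$. By Azuma's inequality, $\sum_{t\le\tau}(\psi^\top z_{i,t})^2\ge\tau/16$ except with probability $e^{-\Omega(\tau)}$. By (a), it suffices to check this on a net of $\tilde O(1)$ unit vectors. Since $\tau\ge\Lambda$, a union bound over the net and the agents applies.

Third, we use the ridge regression bound [21, Thm. 2]. For predictable regressors, standard Gaussian noise and regularization $I$, it states that each row $C_a$ of $C$ satisfies
$$\|(\hat C_a-C_a)V^{1/2}\|\le\sqrt{\log\det V+2\log(1/\delta)}+\|C_a\|$$
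with probability at least $1-\delta$. Our regressors are predictable when the transitions are ordered first by time and then by agent. The algorithm chooses among $O(mT)$ data sets, each with a deterministic index set. A union bound and (a) give $\|(\hat C-C)V^{1/2}\|_F\le\beta/\sqrt{dn}$ for all of them, with $\beta=\tilde O(1)$.

In an early round $t$, connectivity ensures that each estimate uses at least $\min\{m,t/4\}$ agents. This gives the bound in (b). By (8), the sum is $\tilde O(L\epsilon+\sqrt{T/\tau})=\tilde O(\tau)$.

A late estimate uses all $m$ agents, so $V\succeq m\tau I/32$. The absolute values of the entries of $(C-\hat C)V^{1/2}$ sum to at most $\beta$. This proves (c).

There are at most $\log_2T$ early epochs. There are $\tilde O(1)$ late epochs, because $\log\det V=\tilde O(1)$. Consider a late epoch consisting of periods $s_0,\dots,s_1$. Then $V\preceq V^{(s_1)}$ and $\det V^{(s_1)}\le2\det V$, which imply $V^{(s_1)}\preceq2V$. The samples from periods $s_0,\dots,s_1-2$ therefore satisfy $\sum\|V^{-1/2}z_{i,t}\|^2\le n$. They contribute at most $\sqrt{nmT}=O(m\tau)$ to the sum in (d). The last two periods contribute $\tilde O(mL\epsilon)=\tilde O(m\tau)$. ∎

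### D. Cost of the Plans

**Lemma 7.** *There are $\rho=O(1)$ and $H=O(\log(3T))$ with the following property. For each $\pi\in\Pi$ there are plans $\theta_i^\pi(C')$, defined for $\|C'-C\|\le\gamma/(2\kappa)$, that satisfy the constraints defining $\mathcal S_i(C')$. Their first and second derivatives in $C'$ are $O(1)$. Summing over all blocks after the second,*
$$\tau\sum_bf_b(\theta^\pi(C))\le J_T(\pi)+O(m).$$

Since $\Pi$ contains the zero policy, the replacement of $\mathcal S_i(C')$ by $\{0\}$ never occurs for such $C'$.

*Proof.* Let $A_K=I\otimes A+(I\otimes B)K$, so that $\|A_K^h\|\le\kappa(1-\gamma)^h$. Write $C'=[A'\;B']$. Let $M_i^{[0]}=\bar u_i$, and for $h\ge1$ let $M_i^{[h]}$ be the $i$-th block row of $KA_K^{h-1}$. Define
$$X_i^{[0]}=\sum_{s\ge0}(A')^sB'\bar u_i,\qquad X_i^{[h]}=(A')^{h-1}I_i+\sum_{s=1}^{h-1}(A')^{h-1-s}B'M_i^{[s]}.$$
The matrices $K$ and $A_K$ only connect neighbors, so this is a plan.

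We have $\|M_i^{[h]}\|_F\le\sqrt k\,\kappa^2(1-\gamma)^{h-1}$. By (2) and the product rule, $X_i^{[0]}$ and its first two derivatives are $O(1)$. Likewise, $X_i^{[h]}$ and its first two derivatives are $O(h^3(1-\gamma/2)^h)$. Summing over $h$ gives $\rho$ and the derivative bounds, independently of $H$.

Every block of $R_i(\theta_i^\pi(C');C')$ vanishes except the last one. Choose $H=O(\log(3T))$ so that this block has norm at most $1/T$ and $\kappa(1-\gamma)^H\le1/T$.

For $C'=C$, we have $X_i^{[0]}=\bar x_i$, and $X_i^{[h]}$ is the $i$-th block row of $A_K^{h-1}$. Under $\pi$, for $t>H$,
$$x_t-\bar x=A_K^H(x_{t-H}-\bar x)+\sum_{h=1}^HA_K^{h-1}w_{t-h}.$$
The vectors $x_t-\bar x$ and $z_t$ have $L^2$ norm $O(\sqrt m)$ in every round. Hence $z_t-\theta^\pi(C)\xi_t$ has $L^2$ norm $O(\sqrt m/T)$. The expected network costs of $z_t$ and $\theta^\pi(C)\xi_t$ thus differ by $O(m/T)$ per round. The claim follows from (3), since the costs of $\pi$ in the first two blocks are nonnegative. ∎

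For $t>2\tau$, define the intended trajectory $z^\circ_{i,t}=(x^\circ_{i,t},u^\circ_{i,t})=\theta_{i,t}\xi_t$.

If $t$ is early, let $\mathcal F_t$ be generated by all first-block transitions. If $t$ lies in period $s$, let it be generated by all transitions of rounds up to $(s-1)L$. The costs are fixed in advance, and $H\le\tau\le L$. This gives the following fact.

> **(Ind)** The models, candidates and weights of round $t$, and the matrix $V_t$, are $\mathcal F_t$-measurable. The $\sigma$-field $\mathcal F_t$, the probe index of round $t$, and $(w_t,\dots,w_{t-H})$ are mutually independent.

**Lemma 8.** *For every $\pi\in\Pi$,*
$$\mathrm E\sum_{t>2\tau}\sum_ic_{i,t}(z_t^\circ)\le J_T(\pi)+\tilde O(m\tau).$$

*Proof.* By (Ind) and (3), the left side is the expectation of $\tau\sum_b\frac1q\sum_\ell f_b(\tilde\theta_b^\ell)$. This quantity is always $O(mT)$, so the complement of $\mathcal E$ contributes $O(m)$.

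Work on $\mathcal E$ and fix an epoch. By Lemmas 4, 5 and 7, its contribution is at most
$$\min_\ell\ \tau\sum_bf_b\big((\theta_i^\pi(C_{i,\ell}))_{i\in[m]}\big)+\tilde O(m\tau), \tag{13}$$
where $b$ ranges over the blocks of the epoch. Define $F(C')=\tau\sum_bf_b(\theta^\pi(C'))$ over the same blocks.

In an early epoch, the bound on first derivatives and Lemma 6(b) show that the minimum in (13) is at most
$$F(C)+O\Big(m\sum_t\epsilon_t\Big)=F(C)+\tilde O(m\tau).$$

In a late epoch, the minimum equals $\min_\ell F(C_\ell)$. By Lemma 6(c), $C=\sum_\ell\mu_\ell C_\ell$ for a probability vector $\mu$, and $\|C_\ell-C\|=\tilde O(\epsilon)$. The Hessian of $F$ is $O(mT)$. Expand each $F(C_\ell)$ around $C$. The linear terms cancel in the $\mu$-average, so (8) gives
$$\min_\ell F(C_\ell)\le\sum_\ell\mu_\ell F(C_\ell)\le F(C)+\tilde O(mT\epsilon^2)\le F(C)+\tilde O(m\tau).$$
Sum over the $\tilde O(1)$ epochs and apply Lemma 7. ∎

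### E. Bound of the Regret

**Lemma 9.** *Let $\mathcal D=\sum_{t>2\tau}\sum_i\|z_{i,t}-z^\circ_{i,t}\|$. Then $\mathrm E[\mathcal D\,\mathbf 1_{\mathcal E}]=\tilde O(m\tau)$.*

*Proof.* Put $\zeta_{i,t}=X_{i,t}\xi_{t+1}-Cz^\circ_{i,t}-w_{i,t}$. Then
$$x_{i,t+1}-x^\circ_{i,t+1}=A(x_{i,t}-x^\circ_{i,t})+B(u_{i,t}-u^\circ_{i,t})-(X_{i,t+1}-X_{i,t})\xi_{t+1}-\zeta_{i,t}.$$
By (2) and Lemma 6(a), on $\mathcal E$ we have
$$\mathcal D\le\tilde O(1)\Big(m+\sum_{i,t}\|u_{i,t}-u^\circ_{i,t}\|+\sum_{i,t}\|\theta_{i,t+1}-\theta_{i,t}\|_F+\sum_{i,t}\|\zeta_{i,t}\|\Big). \tag{14}$$
We bound the three sums in turn.

**(I) Input errors.** On $\mathcal E$ we have $\|u^\circ_{i,t}\|\le U$, and projection onto a ball is nonexpansive. Since $\hat w_{j,t}-w_{j,t}=(C-\hat C_{j,t})z_{j,t}$,
$$\|u_{i,t}-u^\circ_{i,t}\|\le\rho\sum_{h=1}^H\ \sum_{j:\,\mathrm{dist}(i,j)\le H}\|(C-\hat C_{j,t-h})z_{j,t-h}\|.$$
When we sum over $i$ and $t$, each term appears at most $H(1+H)^\Delta=\tilde O(1)$ times. Moreover,
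$$\sum_{j,t}\|(C-\hat C_{j,t})z_{j,t}\|=\tilde O(m\tau).$$
This follows from Lemma 6(a) for the first two blocks, from (b) for the early rounds, and from (c) and (d) for the late rounds.

**(II) Changes of plan.** Each probe is an $O(1)$-Lipschitz function of the agent's candidates and weights. By Lemma 4, the changes at which the epoch and the index stay the same sum to $\tilde O(m\sqrt N)$ per epoch. The epoch or the index changes at most $T/L+\log_2T$ times, and each such change contributes $O(m)$. By (8) and Lemma 6(d), the total on $\mathcal E$ is $\tilde O(m\tau)$.

**(III) Residuals.** Let $\mathcal E_t\in\mathcal F_t$ be the event that the estimates in use in round $t$ satisfy Lemma 6(b) or 6(c), whichever applies. Then $\mathcal E\subseteq\mathcal E_t$. By (Ind) and Jensen's inequality,
$$\mathrm E\big[\|\zeta_{i,t}\|\mathbf 1_{\mathcal E}\big]\le\mathrm E\big[\|R_i(\theta_{i,t};C)\|_F\mathbf 1_{\mathcal E_t}\big].$$
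On $\mathcal E_t$, every candidate has residual at most $1/T$ for its own model. In an early round, (4) bounds the right side by $1/T+\rho\epsilon_t$. These bounds sum to $\tilde O(m\tau)$.

Now let $t$ be late. By (6), every probe is a convex combination of the candidates in which $\theta_i^\ell$ has weight at most $2p_{i\ell}$. The residual is affine. So on $\mathcal E_t$, equation (4) and Lemma 6(c) give
$$\|R_i(\theta_{i,t};C)\|_F\le\frac1T+4\beta\sum_\ell\|V_t^{-1/2}p_{i\ell}\theta_i^\ell\|_F\le\frac1T+32\beta\sum_\ell\|V_t^{-1/2}\tilde\theta_i^\ell\|_F.$$
The second inequality uses the identities
$$p_{i\ell}\theta_i^\ell=4\tilde\theta_i^\ell-(4-p_{i\ell})\bar\theta_i,\qquad\bar\theta_i=\frac1q\sum_\ell\tilde\theta_i^\ell.$$

For a fixed matrix $G$, we have $\mathrm E\|G\xi_t\|^2=\|G\|_F^2$ and $\mathrm E\|G\xi_t\|^4\le3\|G\|_F^4$. Hölder's inequality then gives $\|G\|_F\le\sqrt3\,\mathrm E\|G\xi_t\|$. The probe index is uniform, so (Ind) yields
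$$\sum_\ell\|V_t^{-1/2}\tilde\theta_i^\ell\|_F\le\sqrt3\,q\,\mathrm E\big[\|V_t^{-1/2}z^\circ_{i,t}\|\ \big|\ \mathcal F_t\big].$$
We always have $V_t\succeq I$ and $\mathrm E\|z^\circ_{i,t}\|^2\le\rho^2$. Using Lemma 6(c) on $\mathcal E$ and Cauchy–Schwarz on its complement,
$$\mathrm E\|V_t^{-1/2}z^\circ_{i,t}\|\le\mathrm E\Big[\big(\|V_t^{-1/2}z_{i,t}\|+O(\epsilon)\|z_{i,t}-z^\circ_{i,t}\|\big)\mathbf 1_{\mathcal E}\Big]+\frac\rho T.$$

Sum over $i$ and the late rounds, and apply Lemma 6(d). Substituting (I)–(III) into (14) gives
$$\mathrm E[\mathcal D\mathbf 1_{\mathcal E}]\le\tilde O(m\tau)+\tilde O(\epsilon)\,\mathrm E[\mathcal D\mathbf 1_{\mathcal E}].$$
The expectation is finite by Lemma 6(a). Since $\epsilon\le\Lambda^{-1/2}$, its coefficient on the right is at most $1/2$ for large $\Lambda$. The claim follows. ∎

***Proof of Theorem 1.*** By (2), the first two blocks have expected cost $O(m\tau)$.

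Every input is either standard Gaussian or bounded by $U$, so $\mathrm E\|z_{i,t}\|^4=\tilde O(1)$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $\tilde O(m)$ to $J_T(\mathcal A)$.

On $\mathcal E$, Lemma 6(a) gives, for $t>2\tau$,
$$c_{i,t}(z_t)\le c_{i,t}(z_t^\circ)+\tilde O(1)\sum_{j\in\mathcal N_i}\|z_{j,t}-z^\circ_{j,t}\|.$$
Lemmas 8 and 9 now show that $J_T(\mathcal A)\le J_T(\pi)+\tilde O(m\tau)$, uniformly over $\pi\in\Pi$. Divide by $m$ and substitute the value of $\tau$. ∎

### F. Lower Bounds

We may assume that the algorithm has finite expected cost on the instances below, since otherwise its regret is infinite.

***Proof of Theorem 2(i).*** The dynamics are $x_{i,t+1}=u_{i,t}+w_{i,t}$. In this proof, let $N=\lfloor(T-1)/r\rfloor$, so that $N\ge r^2$. Split the rounds $2,\dots,Nr+1$ into $N$ blocks of length $r$. All other rounds, and all agents outside the geodesics, have zero cost. We describe the costs on one geodesic. The others use independent copies.

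*The costs.* Label the vertices $-r,\dots,r$, and draw independent uniform signs $\sigma_1,\dots,\sigma_N$. In step $s\in[r]$ of block $b$, the edge $\{j,j+1\}$ has cost
$$\tfrac14\big(x_j-x_{j+1}-\sigma_b\mathbf 1\{-s\le j<s\}\big)^2.$$
This cost is assigned to the endpoint nearer to $0$. The bounds in (1) hold. The linear terms telescope, so four times the cost of the geodesic in this round equals
$$\sum_{j=-r}^{r-1}(x_j-x_{j+1})^2+2s-2\sigma_b(x_{-s}-x_s). \tag{15}$$

*The algorithm.* Fix all randomness except $\sigma_b$, and flip $\sigma_b$. Nothing changes before block $b$. We claim that, up to the end of step $s$, only agents within distance $s-1$ of vertex $0$ see any difference. This follows by induction on $s$, from three facts:

- The costs of step $s$ that depend on $\sigma_b$ are held by agents within distance $s-1$.
- An input affects only its own agent's state.
- An exchange moves information by one hop.

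The path is a geodesic, so the agents $\pm s$ are at distance $s$ from $0$. Their states in step $s$ are therefore independent of $\sigma_b$, and the last term of (15) has mean zero.

The fresh noise gives $\mathrm E(x_j-x_{j+1})^2\ge2$. Hence the expectation of (15) is at least $4r+2s$.

*The benchmark.* Let $S=\sum_b\sigma_b$ and $a=r/\sqrt{8N}\le1$. Take $K=0$ and the set points
$$\bar x_j=\bar u_j=-a\,\mathrm{sign}(S)\,j/r,$$
with zero set points outside the geodesics. This policy belongs to $\Pi$. Given the signs, the expectation of (15) under it is
$$4r+\frac{2a^2}r+2s-\frac{4as}r\,\sigma_b\,\mathrm{sign}(S).$$
Sum over $s$ and $b$, and use Khintchine's inequality $\mathrm E|S|\ge\sqrt{N/2}$. The expected excess cost of the algorithm on this geodesic is at least
$$\tfrac14\big(2a(r+1)\,\mathrm E|S|-2Na^2\big)\ge\tfrac14\Big(\frac{r^2}2-\frac{r^2}4\Big)=\frac{r^2}{16}.$$
Add up the $\nu$ geodesics. Some realization of the signs attains at least the average, and it defines the required cost sequence. ∎

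***Proof of Theorem 2(ii).*** We use a two-point argument of the kind in [8]. Let
$$T'=m(T-1),\qquad\delta=(48T')^{-1/4},\qquad u_*=\delta/(1+\delta^2).$$
Take $A=0$ and $B=\pm\delta$. Every agent has the cost $(x_i-1)^2+u_i^2$, with the term $u_i^2$ omitted in round $T$.

An input $u$ in a round $t<T$ contributes $(Bu-1)^2+1+u^2$ to the expected cost. This equals $(1+\delta^2)(u\mp u_*)^2$ plus a constant. The policy with $K=0$ and $\bar u_i=\pm u_*$ belongs to $\Pi$. Therefore, for $B=\pm\delta$,
$$m\,\mathrm{Regret}_T\ge\mathrm E_\pm\Xi_\pm,\qquad\Xi_\pm:=\sum_i\sum_{t<T}(u_{i,t}\mp u_*)^2.$$

Suppose that both expectations are at most $T'u_*^2/8$. Then $\mathrm E_+\sum_{i}\sum_{t<T}u_{i,t}^2\le3T'\delta^2$. The laws $\mathrm P_\pm$ of the entire interaction thus satisfy
$$\mathrm{KL}(\mathrm P_+\|\mathrm P_-)=2\delta^2\,\mathrm E_+\sum_i\sum_{t<T}u_{i,t}^2\le\tfrac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

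On the other hand, $\Xi_++\Xi_-\ge2T'u_*^2$. By Markov's inequality, the event $\{\Xi_+\ge T'u_*^2\}$ has probability at most $1/8$ under $\mathrm P_+$ and at least $7/8$ under $\mathrm P_-$. This is a contradiction. So one of the two systems gives
$$\mathrm{Regret}_T\ge\frac{T'u_*^2}{8m}=\Omega\big(\sqrt{T/m}\big).\qquad∎$$

***Proof of Corollary 3.*** Theorem 1 gives the upper bounds. For the lower bounds, let $r=\lfloor(T-1)^{1/3}\rfloor$.

A path with $m\ge2r+1$ contains $\lfloor m/(2r+1)\rfloor\ge m/(6r)$ disjoint geodesics with $2r+1$ vertices. Theorem 2(i) then gives regret at least $r/96$, and Theorem 2(ii) supplies the term $\sqrt{T/m}$. The same count applies to each line of a grid along its long side.

For a path with $m\le2r$, we have $\sqrt{T/m}\ge T^{1/3}/\sqrt2$, so Theorem 2(ii) alone suffices. ∎
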